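\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Leb}{Leb}

\title{When does Choquet exploration prevent overfitting in mean--variance portfolio selection?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exploratory mean--variance portfolio selection with one risky asset and $K$ trading dates, when the policy is trained by replaying $N$ independent price paths. Actions are drawn from the location--scale family of a Choquet regularizer with distortion function $h$, at a prescribed scale of order $s\le1$. Their mean may be any Borel function of time and wealth within a fixed linear growth bound. In the Black--Scholes market with nonzero risk premium and fixed $K\ge3$, we prove that the backtest is consistent over this whole class if and only if $h''<0$ almost everywhere and $Ns/\log N\to\infty$. The two conditions remain sufficient for dependent returns that are almost surely nonzero and satisfy a moment condition. For Gaussian, exponential and uniform exploration at a fixed scale in the Black--Scholes market, every policy that backtests as well as the optimal one has expected excess loss at most $K^{3/2}N^{-1+o(1)}$. Thus exploration alone gives nearly the parametric rate, with no parametrization or continuity of the policy. If the shape of the action distribution is optimized on the data as well, the Choquet penalty does not prevent overfitting.
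\end{abstract}

\section{INTRODUCTION}

Reinforcement learning (RL) replaces a deterministic action by a probability distribution, so that the agent can find out what other actions would bring. Wang et al.\ (2020) formulated this idea in continuous time with an entropy regularizer, and Wang and Zhou (2020) used it to pose the exploratory mean--variance (EMV) problem. Han et al.\ (2023) proposed Choquet regularizers in place of entropy. Guo et al.\ (2023) solved the EMV problem under these regularizers and under their logarithms. Their optimal policies belong to a location--scale family. The location is the classical optimal portfolio, the shape is set by a concave distortion function $h$, and the scale is set by a temperature $\lambda$.

This solution gives little guidance on how to choose $h$ and $\lambda$. The value and the cost of exploration depend on $h$ at most through the number $\|h'\|_2$, and Guo et al.\ (2023) leave the endogenous choice of $\lambda$ as an open question. It is not even clear what exploration is for. As Huang et al.\ (2024) point out, a small investor who observes prices can compute the outcome of every portfolio, so randomization brings her no information; see also Au (2026). In Dai et al.\ (2023) and Huang et al.\ (2024) its role is to make policy gradients computable, and the convergence guarantees concern policies with finitely many parameters.

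Training on historical prices has a difficulty of its own. Reppen and Soner (2023) showed that a rich class of deterministic feedbacks \emph{overlearns}: the trained feedback recognizes each training path from the current state and acts on the future of that path. Their remedy is to limit the complexity of the class relative to the sample size. Baros et al.\ (2025) instead penalize the relative entropy of the weight distribution of a mean-field neural network. Under convexity assumptions, and for multi-dimensional states, they balance bias and generalization error at the order $N^{-1/2}$. Noise has long been used as a regularizer in supervised learning (Bishop, 1995). Fathollah Pour and Ashtiani (2022, 2023) proved that Gaussian noise reduces the capacity of deep and recurrent sigmoid networks, with bounds that grow with the number of weights.

This paper shows that, for feedbacks of time and wealth, the exploration of the EMV problem can replace such restrictions, and determines exactly when it does. We consider one risky asset and $K$ trading dates. The shape and scale of the action distribution are prescribed, and its mean ranges over all Borel functions within a fixed linear growth bound. In the Black--Scholes market with nonzero risk premium and fixed $K\ge3$, Theorem \ref{thm:main} states that the backtest on $N$ independent paths is consistent if and only if $h''<0$ almost everywhere and the temperature, assumed bounded, satisfies
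\[
\lambda_N\gg\frac{\log N}{N}\quad\text{(Choquet)},\qquad
\lambda_N\gg\Big(\frac{\log N}{N}\Big)^2\quad\text{(logarithmic Choquet)}.
\]
Regularizers with the same value and the same exploration cost can therefore behave in opposite ways on data. The sufficiency part needs no model for the returns beyond nondegeneracy and a moment condition (Theorem \ref{thm:general}).

We then turn to rates. In the same market, for exploration densities of bounded variation with all moments finite and a fixed temperature, any policy that backtests as well as the optimal one has expected excess loss at most $K^{3/2}N^{-1+o(1)}$ (Theorem \ref{thm:rate}). No method can improve the exponent of $N$. The noise can be averaged out after training, so the investor pays no exploration cost when she trades (Corollary \ref{cor:sharpe}).

The upper bounds come from one coupling. We realize the wealth processes of all policies on all price paths with common Poisson processes, so that each of them stays, with high probability, in a single small random set of wealth levels. A Borel feedback then acts as a finite table. The sampling device is the Poisson functional representation of Li and El Gamal (2018), and a related reduction to finite random sets is used in smoothed online learning by Haghtalab et al.\ (2021). We combine it with an offset inequality in the spirit of Liang et al.\ (2015). The logarithm in the lower bound is of the kind found by Salem and Zygmund (1954) for random trigonometric sums, and we obtain it with Riesz products.

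Section \ref{sec:2} sets up the problem. Section \ref{sec:3} constructs the coupling and treats general markets. Section \ref{sec:4} proves the sharp criterion and gives examples. Section \ref{sec:5} derives the rates, and Section \ref{sec:6} lists what remains open.

\section{FORMULATION OF PROBLEM}\label{sec:2}

\subsection{Choquet regularizers}

Throughout, $h:[0,1]\to\R$ is concave and continuous with $h(0)=h(1)=0$, and its right derivative satisfies $0<\|h'\|_2<\infty$. For a distribution $\Pi$ with finite variance and left quantile function $Q_\Pi$, the Choquet regularizer is
\begin{equation}\label{eq:phi}
\Phi_h(\Pi)=\int_\R h\big(\Pi([x,\infty))\big)\dd x=\int_0^1Q_\Pi(p)h'(1-p)\dd p .
\end{equation}
Let $\nu_h$ be the distribution with quantile function $Q(p)=h'(1-p)/\|h'\|_2$. It has mean $0$ and variance $1$. By Theorem 3.1 of Liu et al.\ (2020), the maximum of $\Phi_h$ for given mean $m$ and variance $s^2$ is $s\|h'\|_2$, and it is attained by the law of $m+s\xi$ with $\xi\sim\nu_h$.

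The derivative $h''$ exists almost everywhere. The next lemma is a classical fact about monotone functions, written in terms of $h$.

\begin{lemma}\label{lem:ac}
The distribution $\nu_h$ has a density if and only if $h''<0$ almost everywhere.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $\nu_h$. The Stieltjes measure $\mu$ of $Q$ satisfies $\mu(E)=\Leb(F^{-1}(E))$ for Borel $E\subset(0,1)$, and its absolutely continuous part is $Q'(p)\dd p$.

Let $Z$ be a Borel null set, and let $E$ consist of the continuity points of $Q$ in $Q^{-1}(Z)$. Then $F^{-1}(E)\subset Z$, so $\mu(E)=0$. If $Q'>0$ almost everywhere, this gives $\nu_h(Z)=\Leb(E)=0$.

If instead $\{Q'=0\}$ has positive measure, it contains a Borel set $E$ with $\Leb(E)>0=\mu(E)$. Were $\nu_h$ absolutely continuous, $F(\xi)$ would be uniform. The null set $F^{-1}(E)$ would then have $\nu_h$-measure $\Leb(E)>0$, a contradiction.
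\end{proof}

\subsection{The EMV problem on historical paths}

The investor trades at the dates $k\Delta$, $0\le k<K$, where $\Delta=T/K$. The excess returns of the risky asset are $R=(R_1,\dots,R_K)$. As usual, the mean--variance problem is reduced to minimizing $\E(X_T-w)^2$, where $X$ is the discounted wealth and $w>x_0$ is a Lagrange multiplier. We fix $w$, write $Y_k=X_{k\Delta}-w$, and put $y_0=x_0-w<0$. An exploratory policy generates
\begin{equation}\label{eq:dyn}
Y_{k+1}=Y_k+u_kR_{k+1},\qquad u_k=m_k(Y_k)+s_k\xi_k ,
\end{equation}
where the $\xi_k\sim\nu_h$ are independent of each other and of $R$. The scales are prescribed numbers with
\[
s\le s_k\le\gamma s,\qquad 0<s\le1,
\]
and the feedback $m=(m_0,\dots,m_{K-1})$ ranges over
\[
\A=\{m:\ m_k\text{ is Borel and }|m_k(y)|\le M(1+|y|)\text{ for all }k,y\}.
\]
The constants $\gamma,M\ge1$ are fixed. Since $\Phi_h$ is location invariant, the regularization term is the same for all $m$, and we omit it.

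The data are independent copies $R^1,\dots,R^N$ of $R$. Let $\E_i$ denote the expectation over the exploration noise when $R$ is frozen at $R^i$. The true loss and the backtested loss are
\[
J(m)=\E[Y_K^2],\qquad J_N(m)=\frac1N\sum_{i=1}^N\E_i[Y_K^2].
\]
Thus $J_N$ is the objective seen by an algorithm that replays the same paths many times with fresh actions. For a data-dependent $m$, the loss $J(m)$ is computed on a new path. Expectations and probabilities involving suprema over $\A$ are understood as outer ones.

We use three assumptions on the market, each stronger than the preceding one.
\begin{itemize}
\item[(G)] $\PP(R_k=0)=0$ for all $k$, and $\E\prod_k(1+R_k^2)<\infty$.
\item[(D)] Given $R_1,\dots,R_{k-1}$, the return $R_k$ has a density bounded by $C_0\Delta^{-1/2}$, a mean of modulus at most $C_0\Delta$, and a $p$-th absolute moment at most $C_p\Delta^{p/2}$ for each $p\ge2$.
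\item[(BS)] The $R_k$ are independent $\mathrm N(\rho\sigma\Delta,\sigma^2\Delta)$ variables with $\sigma>0$ and $\rho\ne0$, and $M\ge1+|\rho|/\sigma$.
\end{itemize}
Under (BS), \eqref{eq:dyn} is the wealth equation $\dd X_t=\sigma u_t(\rho\,\dd t+\dd W_t)$ of Guo et al.\ (2023), with the action held constant between sampling dates. In this case we set
\[
\kappa=\frac{\E R_1}{\E R_1^2}=\frac{\rho}{\sigma(1+\rho^2\Delta)},\qquad m_k^*(y)=-\kappa y,\qquad \delta_k=m_k-m_k^*,
\]
\[
G_k=\prod_{l>k}(1-\kappa R_l)^2,\quad A_k=G_{k+1}R_{k+1}(1-\kappa R_{k+1}),\quad B_k=G_{k+1}R_{k+1}^2 .
\]
The pair $(A_k,B_k)$ depends only on $R_{k+1},\dots,R_K$, and $\E A_k=0$. The true and backtested excess losses are
\[
\X(m)=J(m)-J(m^*),\qquad \X_N(m)=J_N(m)-J_N(m^*).
\]
The following lemma is a pathwise form of the classical solution of Li and Ng (2000).

\begin{lemma}\label{lem:id}
Assume (BS), and let $V^{cl}=y_0^2(1+\rho^2\Delta)^{-K}$. Every square-integrable nonanticipating strategy $u$, randomized or not, satisfies
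\begin{equation}\label{eq:cl}
\E Y_K^2=V^{cl}+\sum_{k<K}\E B_k\;\E(u_k+\kappa Y_k)^2 .
\end{equation}
For $m\in\A$, let $Y$ and $Y^*$ be generated by $m$ and $m^*$ with the same $R$ and $\xi$. Then
\begin{align}
Y_K-Y_K^*&=\sum_{k<K}\delta_k(Y_k)R_{k+1}\prod_{l>k+1}(1-\kappa R_l),\label{eq:D}\\
\X(m)&=\sum_{k<K}\E B_k\;\E\delta_k(Y_k)^2=\E(Y_K-Y_K^*)^2,\label{eq:out}\\
\X_N(m)&=\sum_{k<K}\frac1N\sum_{i=1}^N\E_i\big[2A_kY_k\delta_k(Y_k)+B_k\delta_k(Y_k)^2\big].\label{eq:in}
\end{align}
\end{lemma}

\begin{proof}
With $v_k=u_k+\kappa Y_k$ we have $Y_{k+1}=(1-\kappa R_{k+1})Y_k+v_kR_{k+1}$, and so
\begin{equation}\label{eq:tel}
G_{k+1}Y_{k+1}^2-G_kY_k^2=2A_kY_kv_k+B_kv_k^2 .
\end{equation}
Sum over $k$ and take expectations. Since $\E(1-\kappa R_1)^2=(1+\rho^2\Delta)^{-1}$, this gives \eqref{eq:cl}. Under \eqref{eq:dyn} we have $v_k=\delta_k(Y_k)+s_k\xi_k$. Averaging \eqref{eq:tel} over $\xi$ and subtracting the case $\delta=0$ gives \eqref{eq:in} and the first equality in \eqref{eq:out}. Finally, $Y_k-Y_k^*$ starts at $0$ and obeys the same recursion as $Y_k$ with $v_k$ replaced by $\delta_k(Y_k)$. This gives \eqref{eq:D} and the second equality in \eqref{eq:out}.
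\end{proof}

Suppose that $\lambda\Delta\,\E\sum_k\Phi_h(\Pi_k)$ is subtracted from the loss, where $\Pi_k$ is the conditional law of $u_k$. By \eqref{eq:cl}, an optimal policy is then \eqref{eq:dyn} with $m=m^*$ and $s_k=\lambda\Delta\|h'\|_2/(2\E B_k)$. With $\log\Phi_h$ in place of $\Phi_h$, one gets $s_k^2=\lambda\Delta/(2\E B_k)$. These are the discrete counterparts of the policies of Guo et al.\ (2023). Hence, for bounded $\lambda$,
\begin{equation}\label{eq:temp}
s\asymp\lambda\ \text{ for }\Phi_h,\qquad s\asymp\sqrt\lambda\ \text{ for }\log\Phi_h .
\end{equation}
Our results use only the order of the scales, so the investor need not know the constants.

\section{A FINITE REPRESENTATION OF EXPLORATORY POLICIES}\label{sec:3}

In this section we assume (G) and that $\nu_h$ has a density $f$. Put
\[
\omega(t)=\sup_{|t'|\le t}\|f(\cdot-t')-f\|_1 ,
\]
which tends to $0$ with $t$. We call a Borel function $F(r,y,a)$ on $\R^K\times\R^{K+1}\times\R^K$ a \emph{test function} if
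\[
|F|\le1,\qquad |F(r,y,a)-F(r,y,a')|\le L(r)\max_k|a_k-a_k'|
\]
for some Borel function $L$. We write $P^mF$ for the expectation of $F(R,Y,(m_k(Y_k))_k)$ under \eqref{eq:dyn}, and $P_N^mF$ for the same quantity with $\E$ replaced by $N^{-1}\sum_i\E_i$.

The noise in $Y_{k+1}$ is proportional to $|R_{k+1}|$, so it is weak when the return is small. Discarding all paths with a small return would be too costly for the fast rate. The next bound discards only paths with an extremely small return or a long run of small ones.

\begin{proposition}\label{prop:key}
Let $b\ge\max(1,|y_0|)$, $H\ge1$ and $q,\iota,\eta\in(0,1]$, and let $n,j\ge1$ be integers. Define
\begin{align*}
\chi={}&\sup_{m\in\A}\PP\Big(\max_{k<K}\max(|Y_k|,|u_k|)>b\Big)+Ke^{-n}+K\nu_h(f>H)\\
&+\PP\Big(\min_k|R_k|<2^{-n}q\Big)+\PP\big(|R_k|<q\text{ for }j\text{ consecutive values of }k\big).
\end{align*}
Then every test function satisfies
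\begin{multline}\label{eq:key}
\E\sup_{m\in\A}\big\{P^mF-P_N^mF-\eta P^m(F^2)\big\}\\
\le\frac{K}{\eta Nq}\Big(\frac{4n^2bH}{s}\Big)^j\log\Big(1+\frac{4Mb}{\iota}\Big)+3\chi+3K\omega(\iota/s)+4\iota\,\E L(R).
\end{multline}
\end{proposition}

\begin{proof}
\emph{Step 1: rounding the feedback.} Round the values of $m$ towards zero to multiples of $\iota$. The result is still in $\A$. Fix a path $r$ with nonzero entries. From any state, the transition densities before and after rounding differ by at most $\omega(\iota/s)$ in $L^1$. The two laws of $(Y_1,\dots,Y_K)$ therefore differ by at most $K\omega(\iota/s)$ in $L^1$. So the conditional mean of $F$ changes by at most $K\omega(\iota/s)+\iota L(r)$, and that of $F^2$ by at most $K\omega(\iota/s)+2\iota L(r)$. This accounts for the last two terms of \eqref{eq:key}. From now on, $m$ takes values in $\iota\mathbb Z$.

\emph{Step 2: a common source of noise.} Let $\mathcal P=(\mathcal P_1,\dots,\mathcal P_K)$ be independent Poisson processes of unit intensity on $\R\times(0,\infty)$, independent of all returns. Let $\varphi$ be a probability density. The map $(x,v)\mapsto(x,v/\varphi(x))$ sends the points of $\mathcal P_k$ with $\varphi(x)>0$ to a Poisson process of intensity $\varphi(x)\dd x\,\dd t$. Hence $v/\varphi(x)$ has almost surely a unique minimizer, its first coordinate has density $\varphi$, and the minimum is standard exponential.

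Given $m$ and $r$, start from $Y_0=y_0$ and select $Y_k$ from $\mathcal P_k$ by this rule, with
\[
\varphi(x)=\frac1{s_{k-1}|r_k|}\,f\Big(\frac{x-Y_{k-1}-m_{k-1}(Y_{k-1})r_k}{s_{k-1}r_k}\Big).
\]
Recover $u_{k-1}$ and $\xi_{k-1}$ from \eqref{eq:dyn}. For each $m$ and $r$, the resulting process has exactly the law prescribed by \eqref{eq:dyn}. If $t_k$ denotes the exponential minimum, the selected point has height
\begin{equation}\label{eq:height}
v_k=\frac{t_kf(\xi_{k-1})}{s_{k-1}|r_k|}.
\end{equation}

\emph{Step 3: a small set of wealth levels.} We define finite sets $S_k^d$ for $0\le k<K$ and $0\le d<j$. They depend on $\mathcal P$, but not on $m$ or $r$. Let $S_0^0=\{y_0\}$, and let $S_0^d=\emptyset$ for $d\ge1$. For $k\ge1$, let $S_k^0$ consist of the first coordinates of the points of $\mathcal P_k$ in
\[
[-b,b]\times\big(0,\,nH/(sq)\big].
\]
For $k,d\ge1$, let $S_k^d$ consist of the first coordinates of the points of $\mathcal P_k$ in
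\[
\bigcup_{y\in S_{k-1}^{d-1}}\ \bigcup_{l=0}^{n-1}\ \big[y-2^{-l}bq,\;y+2^{-l}bq\big]\times\big(0,\,2^{l+1}nH/(sq)\big].
\]
Put $S_k=[-b,b]\cap\bigcup_dS_k^d$ and $\beta=4n^2bH/s\ge4$.

We have $\E|S_k^0|\le\beta/(2q)$. Each rectangle in the last display has area $\beta/n$, and $\mathcal P_k$ is independent of $S_{k-1}^{d-1}$. Hence $\E|S_k^d|\le\beta\,\E|S_{k-1}^{d-1}|$, and
\begin{equation}\label{eq:size}
\E\sum_{k<K}|S_k|\le\frac K{2q}\sum_{d<j}\beta^{d+1}\le\frac{K\beta^j}q .
\end{equation}

Say that the process \emph{escapes} if $Y_k\notin S_k$ for some $k<K$. We claim that for each $m$, with $r=R$, this has probability at most $\chi$. Outside an event of probability at most $\chi$, the following all hold:
\begin{itemize}
\item $|Y_k|\le b$ and $|u_k|\le b$ for $k<K$;
\item $t_k\le n$, $f(\xi_{k-1})\le H$ and $|R_k|\ge2^{-n}q$ for $1\le k\le K$;
\item every run of returns of modulus less than $q$ is shorter than $j$.
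\end{itemize}
In that case \eqref{eq:height} gives $v_k\le nH/(s|R_k|)$. If $|R_k|\ge q$, then $Y_k\in S_k^0$. Otherwise $2^{-l-1}q\le|R_k|<2^{-l}q$ for some $l<n$, so that $|Y_k-Y_{k-1}|\le2^{-l}bq$ and $v_k\le2^{l+1}nH/(sq)$. By induction, $Y_k\in S_k^d$, where $d$ is the length of the run of small returns ending at $k$. This proves the claim.

\emph{Step 4: a finite class.} Fix $\mathcal P$. Let $g_m(r)$ be the value of $F$ along the process of Step 2, except that $g_m(r)=-1$ if the process escapes. We also set $g_m(r)=-1$ if a minimizer is missing or not unique, which is a null event for each $(m,r)$. The function $g_m$ is determined by the values of $m_k$ on $S_k$, $k<K$. These values are multiples of $\iota$ of modulus at most $2Mb$. So the class $\mathcal G=\{g_m\}$ is finite, with
\[
\log|\mathcal G|\le\log(1+4Mb/\iota)\sum_{k<K}|S_k| .
\]

Let $P$ be the law of $R$ and $P_N$ the empirical law of the data, and put $U(g)=Pg-P_Ng-\eta P(g^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $P(e^{-\eta g})\le\exp(-\eta Pg+\eta^2P(g^2))$. Thus $\E[e^{\eta NU(g)}\mid\mathcal P]\le1$ for each $g\in\mathcal G$, and Jensen's inequality gives
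\begin{equation}\label{eq:max}
\E\Big[\max_{g\in\mathcal G}U(g)\Bigm|\mathcal P\Big]\le\frac{\log|\mathcal G|}{\eta N}.
\end{equation}

Let $I$ be the indicator of escape. Along the process, $g_m\le F\le g_m+2I$ and $g_m^2\le F^2+I$. Write $\E_{\mathcal P}$ for the average over $\mathcal P$ with the data fixed. For every $m$,
\[
P^mF-P_N^mF-\eta P^m(F^2)\le\E_{\mathcal P}U(g_m)+3\chi\le\E_{\mathcal P}\max_{g\in\mathcal G}U(g)+3\chi .
\]
The right side does not depend on $m$. Taking its expectation and using \eqref{eq:size} and \eqref{eq:max} completes the proof.
\end{proof}

The first consequence allows arbitrary dependence between the returns within a path.

\begin{theorem}\label{thm:general}
Fix $K$, assume (G), and let the scales depend on $N$. If $h''<0$ almost everywhere and $Ns/\log N\to\infty$, then
\[
\E\sup_{m\in\A}|J_N(m)-J(m)|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
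By Lemma \ref{lem:ac}, $\nu_h$ has a density. For all $m$ and $s$,
\[
1+|Y_k|\le\Gamma:=(1+|y_0|)\prod_{l<K}\big(1+(M+\gamma|\xi_l|)|R_{l+1}|\big),\qquad|u_k|\le M\Gamma+\gamma|\xi_k| ,
\]
and $\E\Gamma^2<\infty$ by (G). Replacing $Y_K^2$ by $\min(Y_K^2,c)$ changes $\E\sup_m|J_N-J|$ by at most $2\E(\Gamma^2-c)_+$, which is small for large $c$. It therefore suffices to show that $\E\sup_m|Z_m|\to0$, where $Z_m=P^mF-P_N^mF$, $F=\min(y_K^2,c)/c$, and $c$ is fixed. Here $L=0$.

Given $\eta\in(0,1]$, take $j=1$. Choose $b,H,n,q$ and $t\in(0,1]$, independently of $N$, so that $\chi\le\eta$ and $K\omega(t)\le\eta$. Apply Proposition \ref{prop:key} to $\pm F$ with $\iota=ts$. This gives
\[
\E\sup_m(\pm Z_m)\le7\eta+C_\eta\frac{\log(2/s)}{Ns}=7\eta+o(1).
\]
Let $Z_0$ correspond to the zero feedback. Then $\sup_m|Z_m|\le\sup_mZ_m+\sup_m(-Z_m)+|Z_0|$ and $\E|Z_0|\le N^{-1/2}$. Since $\eta$ is arbitrary, the result follows.
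\end{proof}

\section{THE SHARP CRITERION}\label{sec:4}

We now show that neither condition of Theorem \ref{thm:general} can be weakened, even in the Black--Scholes market.

\begin{theorem}\label{thm:main}
Fix $K\ge3$, assume (BS), and let the scales depend on $N$. The following are equivalent as $N\to\infty$.
\begin{itemize}
\item[(a)] $h''<0$ almost everywhere and $Ns/\log N\to\infty$.
\item[(b)] $\E\sup_{m\in\A}|J_N(m)-J(m)|\to0$.
\item[(c)] $\E\,|\inf_{m\in\A}J_N(m)-J(m^*)|\to0$.
\item[(d)] $\sup\{\X(m):m\in\A,\ J_N(m)\le J_N(m^*)\}\to0$ in probability.
\end{itemize}
\end{theorem}

By \eqref{eq:temp}, condition (a) gives the two critical temperatures stated in the Introduction. One might expect the threshold to be $Ns\to\infty$, since $Y_1$ then no longer identifies the training path. The additional logarithm is a dynamic effect. By a vanishing change of its position at date $1$, a policy can sort about $\log N$ neighboring paths according to their futures, and it can use this at date $2$. The sorting rests on the classical Riesz product argument (Zygmund, 1959), which we give in the form that we need.

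\begin{lemma}\label{lem:riesz}
Let $r_1,\dots,r_n\in\R$ and $g>0$ satisfy $|\sum_i\epsilon_ir_i|\ge g$ for all nonzero $\epsilon\in\{0,\pm1,\pm2\}^n$, and let $\Theta\ge2^{n+3}/g$. Then for all complex $z_1,\dots,z_n$,
\[
\max_{0\le\tau\le\Theta}\ \mathrm{Re}\sum_iz_ie^{\ii\tau r_i}\ge\frac15\sum_i|z_i| .
\]
\end{lemma}

\begin{proof}
Let $c_i(\tau)=\cos(\tau r_i+\arg z_i)$ and $W=\prod_i(1+c_i)\ge0$. Expand $W$ and $Wc_i$ in the exponentials $\exp(\ii\tau\sum_l\epsilon_lr_l)$. In each expansion the moduli of the coefficients sum to at most $2^n$. The constant terms are $1$ and $1/2$, respectively. Every other exponential has a mean over $[0,\Theta]$ of modulus at most $2/(\Theta g)\le2^{-n-2}$. So the mean of $W$ is at most $5/4$, and the mean of $W\sum_i|z_i|c_i$ is at least $\frac14\sum_i|z_i|$. Since $W\ge0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
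Theorem \ref{thm:general} gives (a)$\Rightarrow$(b). Since $m^*$ minimizes $J$, (b) implies (c) and (d).

Suppose that (a) fails. We shall find $c>0$ and, for infinitely many $N$, a data-dependent $\hat m\in\A$ such that
\begin{equation}\label{eq:bad}
\X(\hat m)\ge c,\qquad\E\X_N(\hat m)\le-c .
\end{equation}
This contradicts (c), because $\E J_N(m^*)=J(m^*)$. It also contradicts (d). Indeed, $-\X_N(\hat m)\le J_N(m^*)$, so
\[
c^2\le\E[J_N(m^*)^2]\;\PP\big(\X_N(\hat m)\le0\big),
\]
and $\E[J_N(m^*)^2]$ is bounded because $J_N(m^*)$ is an average of copies of $G_0y_0^2+\sum_ks_k^2B_k$.

We describe $\hat m$ by its deviations $\delta_k$. They will satisfy $|\delta_k(y)|\le1+|y|$, so that $\hat m\in\A$. Take $\delta_0\equiv\zeta$ with $0<\zeta\le\min(1,|\kappa y_0|/2)$, and write $a=-\kappa y_0+\zeta$. Then $u_0=a+s_0\xi_0$. By \eqref{eq:out}, $\X(\hat m)\ge\zeta^2\E B_0$, and the term $k=0$ of \eqref{eq:in} has expectation $\zeta^2\E B_0$. It is therefore enough to make the expected sum of the other terms at most $-c_1$, with $c_1>0$ independent of $\zeta$. A small fixed $\zeta$ then gives \eqref{eq:bad}.

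\medskip
\emph{Case 1: $h''=0$ on a set of positive measure.} By Lemma \ref{lem:ac}, $\nu_h$ gives mass $\alpha>0$ to some Borel null set. Excluding countably many values of $\zeta$, we may assume that $\PP(u_0=0)=0$ for every $N$. For each $N$ there is a Borel null set $Z$ with $\PP(u_0\in Z)=\alpha$. Let
\begin{equation}\label{eq:eta}
\eta=\min\big(1,\ \E|A_1|/\E B_1\big)>0 .
\end{equation}
Set $\delta_1(y)=-\eta y\sgn A_1^l$ if $l$ is the least index with $y\in y_0+R_1^lZ$, and $\delta_1(y)=0$ if there is no such index. Here $A_k^l$ is the value of $A_k$ on the path $R^l$. Set $\delta_k=0$ for $k\ge2$.

For $i\ne l$, the variable $u_0R_1^i$ has a density given $(u_0,R_1^l)$, so it almost surely avoids the null set $R_1^lZ$. Hence, on path $i$, almost surely
\[
\delta_1(Y_1)=-\eta Y_1\sgn(A_1^i)\mathbf 1_{\{u_0\in Z\}} .
\]
The term $k=1$ of \eqref{eq:in} thus has expectation
\[
\E\big[Y_1^2\mathbf 1_{\{u_0\in Z\}}\big]\big(-2\eta\E|A_1|+\eta^2\E B_1\big)\le-\frac{\alpha\eta y_0^2\,\E|A_1|}{1+\rho^2\Delta},
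\]
where we used $\E(y_0+uR_1)^2\ge y_0^2/(1+\rho^2\Delta)$ for every $u\in\R$.

\medskip
\emph{Case 2: $s\le C_1\log N/N$ for infinitely many $N$.} We consider large $N$ in this sequence. Constants below do not depend on $N$ or $\zeta$. Put
\[
\ell=C_2\frac{\log N}N,\qquad n=\Big\lfloor\frac{\log N}{10}\Big\rfloor,\qquad r_0=\min\Big(1,\frac1{4|\kappa|}\Big),
\]
where $C_2$ is a large constant. Take $n_0=\lfloor r_0/\ell\rfloor$ disjoint intervals $I_1,\dots,I_{n_0}$ of length $\ell$ in $[0,r_0]$. Let $D_l=y_0+aI_l$, and let $D_0$ be the complement of their union.

Call $l\ge1$ \emph{full} if at least $n$ of the returns $R_1^i$ lie in the middle third of $I_l$, and in that case let $\mathcal I_l$ consist of the first $n$ such indices $i$. For all other $l$, including $l=0$, let $\mathcal I_l=\emptyset$. The density of $R_1$ is bounded below on $[0,r_0]$. For large $C_2$, the binomial count in each middle third therefore has mean at least $2n$. By Chebyshev's inequality, $l$ is full with probability $1-o(1)$, uniformly in $l\ge1$.

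With $\eta\in(0,1]$ and $\tau_l\in[0,\sqrt N]$ to be chosen, define
\[
\delta_1(y)=\ell\tau_l\ \text{ on }D_l,\qquad\delta_2(y)=-\eta\cos(y/\ell),\qquad\delta_k=0\ \text{ for }k\ge3 .
\]
Since $|\delta_1|\le\ell\sqrt N\to0$, the term $k=1$ of \eqref{eq:in} has expectation $o(1)$. Write $Y_2=Y_2^\circ+\delta_1(Y_1)R_2$, where $Y_2^\circ=(1-\kappa R_2)Y_1+s_1\xi_1R_2$, and set
\[
z_{l,i}=\E_i\big[\mathbf 1_{\{Y_1\in D_l\}}Y_2^\circ\,e^{\ii Y_2^\circ/\ell}\big].
\]
This number depends on the data only through $(R_1^i,R_2^i)$. Replace $Y_2$ by $Y_2^\circ$ outside the cosine. The expectation of the term $k=2$ is then at most
\begin{equation}\label{eq:k2}
-\frac{2\eta}N\sum_{l=0}^{n_0}\E\sum_{i=1}^NA_2^i\,\mathrm{Re}\big(z_{l,i}e^{\ii\tau_lR_2^i}\big)+\eta^2\E B_2+o(1).
\end{equation}

Let $\tau_l$ be the smallest maximizer on $[0,\sqrt N]$ of
\[
\Sigma_l(\tau)=\sum_{i\in\mathcal I_l}A_2^i\,\mathrm{Re}\big(z_{l,i}e^{\ii\tau R_2^i}\big).
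\]
Let $\mathcal F$ be the $\sigma$-field generated by all the pairs $(R_1^i,R_2^i)$. Given $\mathcal F$, the $A_2^i$ are independent and centered, and $\tau_l$ depends only on those with $i\in\mathcal I_l$. So the terms with $i\notin\mathcal I_l$ in \eqref{eq:k2} have mean zero, and the double sum equals $\sum_l\E\max_\tau\Sigma_l(\tau)$. Moreover, we always have
\[
\E\big[\max_\tau\Sigma_l\mid\mathcal F\big]\ge\E[\Sigma_l(0)\mid\mathcal F]=0 .
\]

We next bound the coefficients from below. Let $i\in\mathcal I_l$ with $|R_2^i|\le r_0$, and put $\bar y=(1-\kappa R_2^i)(y_0+aR_1^i)$. Since $\frac12|\kappa y_0|\le|a|\le\frac32|\kappa y_0|$, we have $|y_0|/3\le|\bar y|\le2|y_0|$. Also,
\[
\E_i|Y_2^\circ-\bar y|\le3\gamma s,\qquad\E_i\mathbf 1_{\{Y_1\notin D_l\}}\le\frac{3\gamma s}{|a|\ell},
\]
the second by Markov's inequality. Hence $|z_{l,i}-\bar ye^{\ii\bar y/\ell}|\le Cs/\ell\le CC_1/C_2$, with $C$ independent of $C_2$. We fix $C_2$ so large that this gives $|z_{l,i}|\ge|y_0|/4$.

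Condition on the first returns of all paths, and suppose that $l$ is full. The variables $R_2^i$, $i\in\mathcal I_l$, are still independent Gaussians. They violate the hypothesis of Lemma \ref{lem:riesz} with $g=N^{-1/4}$ with probability at most $C5^nN^{-1/4}=o(1)$. Furthermore, $\sqrt N\ge2^{n+3}/g$ for large $N$. The lemma therefore yields, for every $l\ge1$,
\[
\E\max_\tau\Sigma_l\ge\frac{n|y_0|}{20}\,\E|A_2|\,\big(\PP(|R_2|\le r_0)-o(1)\big).
\]
As $nn_0/N\to r_0/(10C_2)>0$, the expression \eqref{eq:k2} is at most $-c_2\eta+\eta^2\E B_2+o(1)$ for some $c_2>0$. A small fixed $\eta$ gives the required $c_1$.
\end{proof}

\begin{example}\label{ex:h}
(i) Guo et al.\ (2023) use the Gaussian, exponential and uniform samplers. Let $z$ and $\phi$ be the standard normal quantile function and density. The three samplers have $h''(p)=-1/\phi(z(1-p))$, $h''(p)=-1/p$ and $h''(p)=-2$, respectively. All of them satisfy the condition on $h$ in Theorem \ref{thm:main}.

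(ii) The mean--median deviation and the inter-ES differences have piecewise linear $h$. Their samplers are discrete, and they overfit at every temperature covered by the theorem. Strict concavity of $h$ is not sufficient either, since $h'$ may be a strictly decreasing singular function.

(iii) Adding any positive multiple of the Gini distortion $p-p^2$ to any $h$ makes the condition hold.
\end{example}

When the model is known, nothing is lost by restricting the policy to the location--scale family of $h$; see Proposition 3.1 of Guo et al.\ (2023). On data, it is this restriction that protects the investor, and the penalty alone does not.

\begin{proposition}\label{prop:free}
Assume (BS), $K\ge2$ and $h''<0$ almost everywhere. Let $\Pi^*$ be the law of $u_0$ under $m^*$. There is $c>0$, independent of $N$, $h$ and the scales, with the following property. For every $N$, almost surely, there are distributions $\Pi_n\le3\Pi^*$ and feedbacks $m^n\in\A$ such that, as $n\to\infty$:
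\begin{itemize}
\item[(i)] $\Phi_h(\Pi_n)\to\Phi_h(\Pi^*)$;
\item[(ii)] if $u_0$ is drawn from $\Pi_n$ and \eqref{eq:dyn} is followed with $m^n$ afterwards, the backtested loss tends to $J_N(m^*)+Z_N$. Here $Z_N$ is an average of $N$ i.i.d.\ variables with mean at most $-c$.
\end{itemize}
\end{proposition}

\begin{proof}
Almost surely, the numbers $\log|R_1^i|$ are linearly independent over $\mathbb Q$. By Kronecker's theorem there are $\tau_n\to\infty$ with $\exp(\ii\tau_n\log|R_1^i|)\to\sgn A_1^i$ for every $i$. With $\eta$ as in \eqref{eq:eta}, let
\[
\Pi_n(\dd u)\propto\big(1+\cos(\tau_n\log|u|)\big)\Pi^*(\dd u),\qquad\delta_1(y)=-\eta y\cos\big(\tau_n\log|y-y_0|\big),
\]
with $\delta_1(y_0)=0$, and let all other $\delta_k$ vanish.

Since $\Pi^*$ has a density, the Riemann--Lebesgue lemma gives $\int g(u)e^{\ii\tau\log|u|}\Pi^*(\dd u)\to0$ as $\tau\to\infty$, for every $g\in L^1(\Pi^*)$. So the normalizing constants tend to $1$, and $\Pi_n\le3\Pi^*$ after discarding finitely many $n$. Moreover, $\Pi_n\to\Pi^*$ weakly and in second moment. The quantile functions therefore converge in $L^2$, and \eqref{eq:phi} gives (i).

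Now use \eqref{eq:tel}. The average of its term $k=0$ depends only on the first two moments of $u_0$, so it converges to its value under $m^*$. On path $i$ we have $\log|Y_1-y_0|=\log|u_0|+\log|R_1^i|$. Both $(1+\cos x)\cos x$ and $(1+\cos x)\cos^2x$ have constant Fourier coefficient $1/2$. Hence the limit in (ii) holds with
\[
Z_N=\frac1N\sum_{i=1}^N\E_i[(Y_1^*)^2]\Big(-\eta|A_1^i|+\frac{\eta^2}2B_1^i\Big).
\]
The summands have mean at most $-\eta y_0^2\,\E|A_1|/(2+2\rho^2\Delta)$.
\end{proof}

The regularizer at later dates is unchanged in this construction. Hence, with unrestricted shapes, the optimized backtest keeps a bias that does not vanish with $N$, under either $\Phi_h$ or $\log\Phi_h$.

\section{THE RATE OF LEARNING}\label{sec:5}

In this section $\nu_h$ has a density of bounded variation and finite moments of all orders. The three samplers of Example \ref{ex:h}(i) qualify. The bounds are uniform in the number of trading dates.

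\begin{theorem}\label{thm:rate}
Let $\nu_h$ be as above, let $\theta\in(0,1)$, and put
\[
\varepsilon=K^{3/2}s^{-\lceil2/\theta\rceil}N^{-1+\theta}.
\]
There is a constant $C$, independent of $N$, $K$ and $s$, such that
\begin{align}
\E\sup_{m\in\A}\{J(m)-J_N(m)\}&\le C\sqrt\varepsilon&&\text{under (D)},\label{eq:slow}\\
\E\sup_{m\in\A}\{\X(m)-2\X_N(m)\}&\le C\varepsilon&&\text{under (BS)}.\label{eq:fast}
\end{align}
The constant depends only on $\theta,h,\gamma,M,T,y_0$ and the constants in (D) or (BS).
\end{theorem}

\begin{proof}
Assumption (BS) implies (D) with constants independent of $K$. Under (D), split each return into its conditional mean and a martingale difference. For $p\ge2$, the inequalities of Burkholder and H\"older give
\[
\E\max_{l\le k}|Y_l|^p\le C+\frac CK\sum_{l<k}\E|u_l|^p\le C'+\frac{C'}K\sum_{l<k}\E|Y_l|^p .
\]
By Gronwall's inequality,
\begin{equation}\label{eq:mom}
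\sup_{m,K,s}\Big(\E\max_{k\le K}|Y_k|^p+\max_{k<K}\E|u_k|^p\Big)<\infty\qquad\text{for every }p\ge2 .
\end{equation}
Since $J_N\ge0$, the left sides of \eqref{eq:slow} and \eqref{eq:fast} are bounded by a constant. We may thus assume $\varepsilon<1$, which implies $N\ge2$, $K\le N$ and $s\ge1/N$.

In Proposition \ref{prop:key}, choose
\[
j=\lceil2/\theta\rceil,\qquad q=K^{-1/2}N^{-\theta/2},\qquad b=(1+|y_0|)N^{\theta/(4j+16)},
\]
\[
n=\lceil2\log_2N\rceil,\qquad\iota=N^{-3},\qquad H=\max(1,\|f\|_\infty).
\]
By \eqref{eq:mom} with large $p$, the first term of $\chi$ is at most $C/N$, and
\begin{equation}\label{eq:tail}
\sup_{m\in\A}\E(Y_K^2-b^2)_+\le C/N .
\end{equation}
By the density bound in (D), the last two terms of $\chi$ are at most $CK2^{-n}$ and $K(CN^{-\theta/2})^j$. Hence $\chi\le CK/N$. Bounded variation gives $\omega(t)\le Ct$, so $K\omega(\iota/s)\le C/N$. The first term on the right of \eqref{eq:key} is at most
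\[
C\eta^{-1}K^{3/2}s^{-j}N^{-1+\theta/2}\,b^j(\log N)^{2j+1}.
\]
As $b^{j+4}\le CN^{\theta/4}$, every test function with $\E L(R)\le CK$ satisfies
\begin{equation}\label{eq:master}
\E\sup_m\big\{P^mF-P_N^mF-\eta P^m(F^2)\big\}\le\frac{C\varepsilon}{\eta b^4}.
\end{equation}

Let $\psi(y)=\min(y^2,b^2)$. Taking $F=\psi(y_K)/b^2$ and $\eta=\sqrt\varepsilon/b^2$ in \eqref{eq:master}, and using \eqref{eq:tail}, we obtain \eqref{eq:slow}.

For \eqref{eq:fast}, take
\[
F=\frac{\psi(y_K)-\psi(y_K-D)}{b^2},\qquad D=\sum_{k<K}(a_k+\kappa y_k)\,r_{k+1}\prod_{l>k+1}(1-\kappa r_l).
\]
The function $\psi$ is $2b$-Lipschitz. So $F$ is a test function with $L(r)=2\sum_k|r_{k+1}|\prod_{l>k+1}|1-\kappa r_l|$, and $\E L(R)\le CK$ because $\E(1-\kappa R_1)^2\le1$. By \eqref{eq:D}, $Y_K-D=Y_K^*$ along the process. It follows from \eqref{eq:out} and \eqref{eq:tail} that
\[
b^2P^m(F^2)\le4\X(m),\qquad b^2P^mF\ge\X(m)-\frac CN,\qquad b^2P_N^mF\le\X_N(m)+T_N .
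\]
Here $T_N=N^{-1}\sum_i\E_i((Y_K^*)^2-b^2)_+$ does not depend on $m$, and $\E T_N\le C/N$. With $\eta=1/8$ we get
\[
\tfrac12\X(m)-\X_N(m)\le b^2\big\{P^mF-P_N^mF-\eta P^m(F^2)\big\}+T_N+\frac CN .
\]
Now \eqref{eq:master} gives \eqref{eq:fast}.
\end{proof}

The optimal mean $m^*$ does not depend on the scales. This is the separation of exploitation from exploration observed by Wang and Zhou (2020) and Guo et al.\ (2023). It allows the investor to train at a fixed temperature and remove the noise afterwards. For $m\in\A$, define the nonrandomized strategy
\[
\bar u_k=\E[m_k(Y_k)\mid R_1,\dots,R_k].
\]
This is an average over simulated exploration noise along the observed prices, so it requires no market parameters. Let $\mathrm{SR}(m)$ be the mean of its terminal gain divided by the standard deviation, with $0/0=0$. Let $\mathrm{SR}^*=((1+\rho^2\Delta)^K-1)^{1/2}$ be the classical optimal Sharpe ratio.

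\begin{corollary}\label{cor:sharpe}
Assume (BS), and let $\nu_h$ and $\varepsilon$ be as in Theorem \ref{thm:rate}. Let $\hat m\in\A$ be any data-dependent feedback with $J_N(\hat m)\le J_N(m^*)$. Then
\[
\E\X(\hat m)\le C\varepsilon,\qquad0\le\E[\mathrm{SR}^*-\mathrm{SR}(\hat m)]\le C\varepsilon .
\]
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:fast}. For the second, fix $m$. The strategy $\bar u$ generates $\bar Y_k=\E[Y_k\mid R]$, and $\bar u_k+\kappa\bar Y_k=\E[\delta_k(Y_k)\mid R]$. By \eqref{eq:cl}, \eqref{eq:out} and Jensen's inequality, $\E\bar Y_K^2\le V^{cl}+\X(m)$. Writing $g=\bar Y_K-y_0$ for the gain, we obtain
\[
\frac{y_0^2}{1+(\mathrm{SR}^*)^2}=V^{cl}\le\min_{t\in\R}\E(y_0+tg)^2=\frac{y_0^2}{1+\mathrm{SR}(m)^2}\le V^{cl}+\X(m).
\]
In particular, $|\mathrm{SR}(m)|\le\mathrm{SR}^*$. Note that $\rho^2T\le(\mathrm{SR}^*)^2\le e^{\rho^2T}-1$ for all $K$.

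If $\X(m)<y_0^2-V^{cl}$, then $\E(y_0+g)^2<y_0^2$, which forces $\E g>0$ because $y_0<0$. The display then gives $\mathrm{SR}^*-\mathrm{SR}(m)\le C\X(m)$. Otherwise $\X(m)$ is bounded below by a positive constant, and the same inequality holds because its left side is at most $2\,\mathrm{SR}^*$.
\end{proof}

\begin{remark}
The hypothesis $J_N(\hat m)\le J_N(m^*)$ can be ensured without knowing $m^*$. It holds whenever $\hat m$ backtests at least as well as the best linear rule $m_k(y)=-\phi y$ with $|\phi|\le M$. One may start from that rule and decrease $J_N$ within $\A$ for as long as one likes, using a network of any size.
\end{remark}

\begin{remark}
The exponent $-1$ of $N$ is optimal. By \eqref{eq:out}, every learning method has $\X(\hat m)\ge\E B_0\,(\hat m_0(y_0)+\kappa y_0)^2$, so it must estimate $\kappa$. The data carry Fisher information $NT$ about $\rho$. For fixed $K$ and $\sigma$, the van Trees inequality (Gill and Levit, 1995) shows that the maximal mean squared error for $\kappa$, over any nondegenerate interval of values of $\rho$, is at least $c/N$.
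\end{remark}

\section{CONCLUSION}\label{sec:6}

A price taker gains no information from exploration, but exploration can stop her policy from recognizing the paths on which it is trained. For Borel feedbacks of wealth with a linear growth bound, in the Black--Scholes market with nonzero risk premium and at least three dates, this happens exactly when $h''<0$ almost everywhere and the scale of exploration is of larger order than $\log N/N$. For the usual continuous samplers, a fixed temperature gives nearly the parametric rate, and the noise can be removed before trading.

Several questions remain. We have not determined the best powers of $K$ and $s$ in Theorem \ref{thm:rate}. Our results are statistical, and they do not address the convergence of a particular algorithm for minimizing $J_N$. With several assets, wealth receives a sum of exploration noises, and the necessary condition on $h$ may be weaker. Finally, noise in the action cannot hide a path from a policy that reads returns or other exogenous signals directly, so such policies need a different form of regularization.

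\end{document}
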